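# HALF AN ENTRY OF SPARE MEMORY: SHARP REGRET THRESHOLDS FOR SIZE-AWARE LLM CACHING WITH DRIFTING COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response cache for a Large Language Model (LLM) sees the cost of a query only on a miss, and can store a response only when that query arrives. With stationary costs, unequal query sizes are known not to change the $\tilde O(\sqrt T)$ regret. We ask whether this remains true when costs drift, as latency does on a shared server. With i.i.d. requests, it does exactly when the feasible caches form a matroid. Every other knapsack constraint has minimax regret $\tilde\Theta(T^{2/3})$. We then determine how much spare memory removes this penalty. Measured in units of the largest entry, spare memory below $1/2$ leaves the worst-case regret at $\tilde\Theta(T^{2/3})$, an amount in $[1/2,1)$ gives $\tilde\Theta(\sqrt T)$, and one full unit gives bounded regret. Our upper bounds are polynomial in the number of queries and uniform over the unknown popularity distribution. For arbitrary request sequences the middle regime disappears.

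## 1 INTRODUCTION

LLM services receive many repeated queries, and a response cache avoids paying for them again. Zhu et al. (2023) posed the choice of what to store as a bandit problem with unknown popularities and costs. Anonymous (n.d.) added unequal sizes, which make the best cache the solution of a knapsack problem. That paper separates a *batch* model, in which any response can be loaded at any time, from a *stream* model, in which an evicted response is lost until its query returns. It concludes that neither unequal sizes nor streaming changes the order of the regret. Yang et al. (2025) sharpened the bound to $\tilde O(\sqrt{MNT})$ for capacity $M$ and $N$ queries.

All three papers assume that each query has a fixed mean cost. Yet one of their main examples of cost is latency, which moves with server load. Under drift, two costs can be compared only if they are measured at nearly the same time. Since only uncached queries are measured, the cache must keep changing.

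Sizes now matter. A stream cache can replace one entry by another at the moment the newcomer arrives. To replace one large entry by two small ones, it must spend some time partly empty. We therefore ask: **when do unequal sizes make drifting costs harder to learn, and how much spare memory removes the difficulty?**

Let the learner have $\sigma S_{\max}$ more memory than the benchmark, where $S_{\max}$ is the size of the largest entry. Table 1 gives the answer.

**Table 1:** Minimax regret for fixed $N\ge3$, in the worst case over sizes and capacity.

| Spare memory | i.i.d. requests | Arbitrary requests |
|---|---|---|
| $0\le\sigma<1/2$ | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(T^{2/3})$ |
| $1/2\le\sigma<1$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ |
| $\sigma\ge1$ | $O(1)$ | $O(1)$ |

**Algorithmic Framework.** The main algorithm, for the middle regime, has three components.

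1. *Mirror swaps.* It measures a query by briefly exchanging one entry with an independently sampled cache. By symmetry, the exchange is free in expectation.
2. *Fair timing.* It triggers exchanges by a rule that preserves this symmetry without knowing the popularities.
3. *Surplus or swap.* With half an entry to spare, either all valuable queries still in doubt can be swapped quickly, or some cache beats the benchmark by enough to pay for a restart.

**Theoretical Analysis.** We prove every entry of Table 1. Without spare memory we also classify individual instances: $\tilde O(\sqrt T)$ regret is attainable if and only if the feasible caches form a matroid. In particular, the equal-size model of Zhu et al. (2023) does not need stationary costs. The paper is theoretical and reports no experiments.

## 2 Related work

Besides the papers above, Atalar et al. (2026) study miss-only feedback for semantic LLM caches, and Levy et al. (2024) study weighted paging with unknown weights. Both use stochastic costs. To our knowledge, no earlier regret bound for the stream model allows adversarial costs.

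Paschos et al. (2019) obtain $\sqrt T$ regret for adversarial requests with observed rewards and unrestricted cache updates. Giving the online cache extra memory goes back to Sleator & Tarjan (1985). Han et al. (2019) study its effect on competitive ratios in online knapsack. Bhaskara et al. (2023) show that playing the better of two actions gives bounded regret under full information. Our third regime is an analogue with miss-only feedback and streaming.

The batch model is a combinatorial semi-bandit on the uncached queries, so it has $\sqrt T$ regret (Audibert et al., 2014). Switching costs raise bandit regret to $\tilde\Theta(T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014; Dong & Tan, 2024), and our $T^{2/3}$ lower bounds are reductions from Dekel et al. The stream model has no explicit switching cost, and the issue is when an implicit one is unavoidable. The $\sqrt T$ bound for uniformly mixing Markov decision processes (Neu et al., 2014) does not apply, because a static cache never mixes.

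We borrow several tools:

- the recommended cache (Anonymous, n.d.) and lazy exponential weights (Geulen et al., 2010);
- symmetric basis exchange (Brualdi, 1969), which also preserves marginals in swap rounding (Chekuri et al., 2010);
- the fair-coin construction of von Neumann (1951);
- small prior weights that protect a baseline (Even-Dar et al., 2008; Sani et al., 2014);
- freezing of unlikely actions (Allenberg et al., 2006; Lykouris et al., 2018).

## 3 Size-aware Caching with Drifting Costs

**Queries and costs.** There is a set $\mathcal Q$ of $N$ queries. Storing $q$ with its response takes space $S(q)>0$, and $S_{\max}=\max_qS(q)$. Processing $q$ in round $t$ costs $c_t(q)\in[0,1]$. The costs are arbitrary and fixed in advance. Random costs independent of the requests are covered by conditioning. For any vector $v$ we write $v(A)=\sum_{q\in A}v(q)$.

**Cache.** The benchmark uses $\mathfrak J=\{A:S(A)\le M\}$, and the learner uses $\mathfrak J_\sigma=\{A:S(A)\le M+\sigma S_{\max}\}$. Let $\mathfrak B$ be the family of maximal members of $\mathfrak J$. The family $\mathfrak J$ is a *matroid* if, whenever $A,B\in\mathfrak J$ and $|A|<|B|$, some $q\in B\setminus A$ has $A+q\in\mathfrak J$.

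**Online protocol.** The cache starts empty. In round $t$ the learner holds $\mathcal M_t\in\mathfrak J_\sigma$ and sees a request $q_t$. If $q_t\notin\mathcal M_t$, it pays and observes $c_t(q_t)$. It then chooses $\mathcal M_{t+1}\subseteq\mathcal M_t+q_t$. Requests are either i.i.d. from an unknown distribution $P$ or an arbitrary sequence fixed in advance.

**Learning objective.** The regret is
$$\mathrm{Reg}(T)=\max_{A\in\mathfrak J}\ \mathbb E\sum_{t=1}^Tc_t(q_t)\big(\mathbb I\{q_t\in A\}-\mathbb I\{q_t\in\mathcal M_t\}\big).$$

**Comparison with previous work.** Taking $\sigma=0$ with i.i.d. requests and costs gives the stream model of Anonymous (n.d.), except that we treat sizes as known. If sizes are revealed on first arrival, restart at each new query. This loses a factor $O(N)$ in our bounds: given the first arrivals, i.i.d. requests remain i.i.d. between them, and no upper bound below depends on $P$.

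## 4 Algorithm

### 4.1 Basic Audited Cache

**Recommended cache.** Each algorithm names a set $V_t\in\mathfrak J_\sigma$ before round $t$ and keeps $\mathcal M_{t+1}=(\mathcal M_t+q_t)\cap V_{t+1}$. Every request outside $V_t$ is a miss, so its cost is seen.

**Audits.** To *audit* $q$ at rate $\gamma$, give it a Bernoulli$(\gamma)$ mark, redrawn after every request to $q$. Remove $q$ from the recommendation while it is marked. Let $m_t$ be the mark of $q_t$. The *plain estimate* adds $c_t(q_t)m_t/\gamma$ to coordinate $q_t$.

**Anchor.** For a nonempty family $\mathcal A$ and a vector $L$ of estimated savings, put
$$\Phi_{\mathcal A}(L)=\frac1\eta\ln\sum_{A\in\mathcal A}e^{\eta L(A)},\qquad \mu_L(A)\propto e^{\eta L(A)}.$$
An *anchor* is a random set with law $\mu_L$. When $L$ changes, the anchor is updated by a maximal coupling, using coins reserved for this purpose.

> **Algorithm 1: Basic Audited Cache.** Set $\mathcal A=\mathfrak J$, $\eta=T^{-2/3}$ and $\gamma=T^{-1/3}$. Recommend the anchor, audit every query at rate $\gamma$, and let $L$ be the running plain estimate.

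### 4.2 Mirror Swap Cache

Padding with zero-cost rounds, assume $T=n^4$ with $n\ge4$ a power of two. Time is divided into $H=n^2$ *stages* of $H$ rounds. Set
$$\eta=\frac1{16H},\quad\beta=n^{-3},\quad\kappa=\frac{2100N}{H},\quad D=2200Nn^3\ln n,\quad\Lambda=8ND.$$

**Fair timing.** To *replace $u$ by $v$ during a block of rounds*, split the block's requests to $\{u,v\}$ into consecutive disjoint pairs. Make the replacement just after the first pair equal to $(u,v)$. The response to $v$ is then in hand. If no such pair occurs, make the replacement at the end of the block.

**Mirror swaps.** The next procedure runs one stage on a *group* $U\subseteq\mathcal Q$. It takes a family $\mathcal A$ of subsets of $U$, a set $X\subseteq U$ of swappable queries, and a power of two $\tau\le n$. It also takes a *partner* $j(i,A,B)\in X\cap(B\setminus A)$ for all $A,B\in\mathcal A$ and $i\in X\cap(A\setminus B)$. The sets $A-i+j$ and $B+i-j$ are called *neighbours*.

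> **Procedure SWAP.**
>
> 1. Cut the stage into $K=H/\tau$ blocks. Put $\tau_q=\tau$ on $X$ and $\tau_q=n$ on $U\setminus X$. Audit $q$ at rate $\gamma_q=\tau_q/H$.
> 2. In block $k$, let $\mu_k=\mu_{L+\Delta_1+\dots+\Delta_{k-1}}$, with marginals $x_k(q)$ and anchor $A_k$. Recommend $A_k$ unless step 4 applies.
> 3. Toss fair bits $\xi_0,\dots,\xi_{K-1}$ in advance. For $1<k<K$, put $Z_k=\xi_k(1-\xi_{k-1})(1-\xi_{k-2})$. At the start of block $k-1$, independently draw $B_k\sim\mu_{k-1}$ and a uniform $i_k\in\mathcal Q$.
> 4. If $Z_k=1$, use $A_{k-1}$ in blocks $k-1,k,k+1$. If also $i_k\in X\cap(A_{k-1}\triangle B_k)$, exactly one of $i_k$ and its partner for this pair lies in $A_{k-1}$. Replace it by the other during block $k-1$, and reverse this during block $k+1$.
> 5. A request to $q\in U$ in round $t$ of block $k$ adds $c_t(q)w_t$ to $\Delta_k(q)$, where
> $$w_t=8Z_k\,\frac{m_t+\mathbb I\{i_k=q\notin B_k\}}{\gamma_q+(1-x_{k-1}(q))/N}\quad\text{if }q\in X,\ 1<k<K,$$
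> and $w_t=m_t/\gamma_q$ otherwise. Return $\Delta=\sum_k\Delta_k$.

The triples of blocks in step 4 are disjoint. If $Z_k=1$, $i_k\in X$ and $i_k\notin B_k$, then $i_k$ is absent from the recommendation throughout block $k$. Hence step 5 uses only observed costs. Its formula does not involve the anchors.

**Forming groups.** The groups of a stage are determined by the current $L$. For a group $U$ write $\lambda=\max_{q\in U}L(q)$. Let $\tau$ be the largest power of two not exceeding $\max\{1,\,n\Lambda/\max(\lambda,\Lambda)\}$. If $\lambda\le\Lambda$, set $X=\emptyset$. The remaining choices depend on the case.

- *Half-entry case* ($\sigma\ge1/2$). Let $\mathcal N=\{A\in\mathfrak B:L(A)\ge\max_{\mathfrak J}L-D\}$, with *core* $Q_0=\bigcap\mathcal N$. The only group is $U=\bigcup\mathcal N\setminus Q_0$, if this is nonempty, with $\mathcal A=\{A\cap U:A\in\mathcal N\}$. Call $q$ *large* if $S(q)>S_{\max}/2$. If $\lambda>\Lambda$, let $X$ be the large queries of $U$, and take the first large query of $B\setminus A$ as partner.
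- *Matroid case* ($\mathfrak J$ a matroid). Sort the queries by decreasing $L$, and cut at every gap exceeding $D$ to get groups $U_1,U_2,\dots$. The family for $U_r$ consists of the bases of $\mathfrak J$ restricted to $U_1\cup\dots\cup U_r$ with the earlier groups contracted. The core $Q_0$ is empty. If $\lambda>\Lambda$, let $X=U_r$, with partners given by symmetric basis exchange.

**Collecting surplus.** In the half-entry case, partners exist provided no cache in $\mathfrak J_{1/2}$ is far ahead of the benchmark. The algorithm plays each such cache with probability exponential in its lead, and restarts once a lead is large. Write $\Phi=\Phi_{\mathfrak B}$, and for stage $j$ put
$$\pi_j(F)=2^{-N}\beta\,e^{\beta(L(F)-\Phi(L))-\kappa j}\quad(F\in\mathfrak J_{1/2}),\qquad\Pi_j=\sum_F\pi_j(F).$$
In the matroid case put $\pi_j\equiv0$.

> **Algorithm 2: Mirror Swap Cache.** If $n<C_1N^5\ln^2n$, where $C_1$ is a large absolute constant, run Algorithm 1. Otherwise set $L=0$, and for $j=0,\dots,H-1$ do the following with fresh marks and anchors.
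>
> 1. If $\Pi_j>1$, *restart*: set $L=0$ and recompute $\pi_j$.
> 2. With probability $\pi_j(F)$, recommend $F$ for the whole stage and audit all queries at rate $1/n$. Let $\Delta$ be the plain estimate.
> 3. With the remaining probability, run an *ordinary stage*. Run SWAP on all groups in parallel, and recommend the union of their recommendations and the core. For queries in no group, audit at rate $1/H$ and use the plain estimate. Combine the estimates into $\Delta$.
> 4. Add $\Delta$ to $L$.

The choice of $\tau$ is what removes the dependence on $P$. A query that has saved $\lambda$ arrives at least about once per $T/\lambda$ rounds, so blocks of roughly that length suffice to swap it. A query that has saved only about $T^{3/4}$ can instead be audited at rate $T^{-1/4}$, at total cost about $\sqrt T$.

### 4.3 Frozen Audit Cache

With a full spare entry, the learner can add the benchmark's costliest omission. It then suffices to come within a factor of about $1+1/N$ of the best cache in $\mathfrak J_1$.

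> **Algorithm 3: Frozen Audit Cache.** Set $\delta=1/(3N)$, $\epsilon=\delta/N$ and $\gamma=\delta\epsilon/(N+1)$. Give each $F\in\mathfrak J_1$ weight 1, and repeat the following phase.
>
> 1. Let $\mu$ be the normalized weights, and set $\mathcal K=\mathfrak J_1$. While some $q$ has $0<\mu\{F\in\mathcal K:q\notin F\}<\epsilon$, delete from $\mathcal K$ the sets omitting $q$. Put $\nu=\mu(\cdot\mid\mathcal K)$ and $y(q)=\nu\{F:q\notin F\}$.
> 2. Recommend a fresh sample from $\nu$. Audit at rate $\gamma$ the queries with $y(q)>0$.
> 3. After a marked request, with probability $c_t(q_t)$, multiply the weight of every set omitting $q_t$ by $1-\delta$ and end the phase.

### 4.4 Regret Analysis

All hidden constants in the theorems are absolute, and $T\ge2$. Proofs are in the Appendix.

**Theorem 1.** *For every $\sigma\ge0$ and every request sequence, Algorithm 1 has $\mathrm{Reg}(T)=O(NT^{2/3})$.*

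**Theorem 2.** *Suppose that $\sigma\ge1/2$ or that $\mathfrak J$ is a matroid. For i.i.d. requests from any unknown $P$, Algorithm 2 has*
$$\mathrm{Reg}(T)=O\big(N^5\sqrt T\ln^2T\big).$$

**Theorem 3.** *For $\sigma\ge1$ and every request sequence, Algorithm 3 has $\mathrm{Reg}(T)=O(N^6)$.*

**Theorem 4.** *Suppose $\mathfrak J_\sigma=\mathfrak J$ and $T$ exceeds an absolute constant. In (a) and (b), let requests be i.i.d. from any $P$ with $p^*=\min_qP(q)>0$, even one known to the learner. For every policy there are costs such that the following hold.*

*(a) If $\mathfrak J$ is not a matroid, then $\mathrm{Reg}(T)=\Omega(p^*T^{2/3}/\ln T)$.*

*(b) If $\mathfrak J$ is a matroid with at least two bases, then $\mathrm{Reg}(T)=\Omega(p^*\sqrt T)$.*

*(c) If $M=1$ and two unit-size queries are requested alternately, then $\mathrm{Reg}(T)=\Omega(T^{2/3}/\ln T)$.*

For $\sigma=0$ these results classify every instance with i.i.d. requests of full support. If there is only one maximal cache, recommending it has regret at most $N$. Any other matroid has minimax regret $\tilde\Theta(\sqrt T)$, and every non-matroid has $\tilde\Theta(T^{2/3})$.

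They also give Table 1. Sizes $(1,1,2,\dots,2)$ with $M=2$ form a non-matroid, and $\mathfrak J_\sigma=\mathfrak J$ for all $\sigma<1/2$. Unit sizes with $M=1$ have $\mathfrak J_\sigma=\mathfrak J$ for all $\sigma<1$, so (b) and (c) apply.

## 5 EXAMPLES

**Slight heterogeneity is enough.** Sizes $(100,100,101)$ with $M=200$ and $\sigma=0$ have regret $\tilde\Theta(T^{2/3})$. The rate returns to $\tilde O(\sqrt T)$ if the sizes are made equal (Theorem 2), if the costs are stationary (Yang et al., 2025), or if the batch model is used (Audibert et al., 2014).

**The rate is not monotone in capacity.** Sizes $(2,2,3,3)$ give a matroid for $M=5,6$ and a non-matroid for $M=4,7$. As $M$ runs from 4 to 7, the regret exponent is $2/3,\ 1/2,\ 1/2,\ 2/3$.

## 6 Conclusion

When costs drift, unequal sizes raise the regret of a stream cache unless the knapsack constraint is a matroid. In the worst case, half of the largest entry is exactly the spare memory needed to restore $\sqrt T$ regret, and a whole entry is exactly what is needed for bounded regret. The thresholds and the exponents of $T$ are tight. We have not optimized the powers of $N$, and the algorithms as written enumerate feasible caches. The best dependence on $N$ and efficient implementations remain open.

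## REFERENCES

C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*, 2006.

Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under double-blind review, n.d.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021, 2026.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 39(1), 2014.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

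R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1, 1969.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014. arXiv:1310.2997.

Y. Dong and V. Y. F. Tan. Adversarial combinatorial bandits with switching costs. arXiv:2404.01883, 2024.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

X. Han, Y. Kawase, K. Makino, and H. Yokomaku. Online knapsack problems with a resource buffer. arXiv:1909.10016, 2019.

O. Levy, N. Touitou, and A. Rosenberg. Online weighted paging with unknown weights. *NeurIPS*, 2024.

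T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. *COLT*, 2018.

G. Neu, A. György, C. Szepesvári, and A. Antos. Online Markov decision processes under bandit feedback. *IEEE Trans. Automat. Control*, 59(3), 2014.

G. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. Learning to cache with no regrets. *INFOCOM*, 2019.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Commun. ACM*, 28(2), 1985.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. *NeurIPS*, 2023.

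## APPENDIX

### A Preliminaries and proof of Theorem 1

A *cold insertion* is an element of $V_1$ or of some $V_{t+1}\setminus(V_t+q_t)$. A query enters $V_t\setminus\mathcal M_t$ only by a cold insertion, and leaves that set when requested. The real saving is therefore at least the *net saving*
$$\sum_tc_t(q_t)\mathbb I\{q_t\in V_t\}-\#\{\text{cold insertions}\}.$$
For the net saving of a stage or phase, we count its entire first recommendation as cold.

Audits lower the net saving by at most $\sum_tc_t(q_t)m_t$. They cause no cold insertions, because a mark changes only at a request to its query.

**Lemma 1.** *Let $\mathcal A$ be a family of subsets of $U$, and let $x$ be the vector of marginals of $\mu_L$. Let $\Delta\ge0$ satisfy $\eta\|\Delta\|_1\le1$. Then $\mu_{L+\Delta}\le e\mu_L$, the two laws are within total variation $\eta\|\Delta\|_1$, and*
$$\Phi_{\mathcal A}(L+\Delta)-\Phi_{\mathcal A}(L)\le\langle x,\Delta\rangle+\eta\min\Big\{\|\Delta\|_1^2,\ N\sum_q(1-x(q))\Delta(q)^2\Big\}.$$

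*Proof.* The ratio of the two laws lies between $e^{-\eta\|\Delta\|_1}$ and $e^{\eta\|\Delta\|_1}$, which gives the first two claims. Since $e^u\le1+u+u^2$ for $|u|\le1$, the increase of $\Phi_{\mathcal A}$ is at most $\langle x,\Delta\rangle+\eta\operatorname{Var}_{A\sim\mu_L}\Delta(A)$. This variance is at most $\mathbb E[\Delta(U\setminus A)^2]\le\|\Delta\|_1^2$, and Cauchy–Schwarz gives the other bound. ∎

*Proof of Theorem 1.* The estimates are unbiased and do not depend on the anchor's coins. Each increment is at most $1/\gamma\le1/\eta$, with mean at most 1 and second moment at most $1/\gamma$.

Sum Lemma 1 over rounds, using $\Phi_{\mathfrak J}(L)\ge L(A)$ for $A\in\mathfrak J$ and $\Phi_{\mathfrak J}(0)\le N/\eta$. The anchor has regret at most $N/\eta+\eta T/\gamma$. It changes at most $\eta T$ times in expectation, so cold insertions cost at most $N+N\eta T$. Audits cost at most $\gamma T$. The total is $O(NT^{2/3})$. ∎

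### B Proof of Theorem 2

If $n<C_1N^5\ln^2n$, Theorem 1 gives $O(Nn^{2/3}\sqrt T)=O(N^5\sqrt T\ln^2T)$. Assume the opposite. In particular, $n\ge16N$ and $\kappa\le1$.

Put $g_t(q)=P(q)c_t(q)$. In B.1–B.3 we fix a stage, condition on its past, and let $g$ be the sum of $g_t$ over the stage. Thus $\|g\|_1\le H$.

#### B.1 The swap procedure

**Lemma 2.** *For each $q\in U$, the output of SWAP satisfies*
$$\mathbb E\Delta(q)=g(q),\qquad\mathbb Ee^{\eta\Delta(q)}\le e^{P(q)}.\tag{1}$$
*Its expected net saving is at least*
$$\mathbb E[\Phi_{\mathcal A}(L+\Delta)-\Phi_{\mathcal A}(L)]-O\Big(N+\frac{N^2}{H}\sum_{q\in U}\tau_qg(q)+H2^{-p\tau/11}\Big),$$
*where $p=\min_{q\in X}P(q)$ and the last term is absent if $X=\emptyset$.*

*Proof.* Let $g^k$ be the sum of $g_t$ over block $k$, restricted to $U$, so $\|g^k\|_1\le\tau$. Let $\mathcal H_k$ be generated by all bits $\xi$, the requests before block $k$ with their marks $m_t$, and the pairs $(i_l,B_l)$ with $l<k$. It determines $\mu_1,\dots,\mu_k$ and is independent of the anchor's coins. Hence $A_k\sim\mu_k$ given $\mathcal H_k$.

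*Step 1: estimates.* By construction,
$$\mathbb E[\Delta_k(q)\mid\mathcal H_k]=\theta_k(q)g^k(q),$$
where $\theta_k(q)=8Z_k$ if $q\in X$ and $1<k<K$, and $\theta_k(q)=1$ otherwise. As $\mathbb E\theta_k(q)=1$, the output is unbiased.

Every weight satisfies $w_t\le16H/\tau$, so $\eta\|\Delta_k\|_1\le1$. From $e^u\le1+2u$ on $[0,1]$ we get
$$\mathbb E[e^{\eta\Delta_k(q)}\mid\mathcal H_k]\le e^{16\eta\tau P(q)}.$$
Iterating over blocks proves (1).

Let $d_k$ be the total variation distance between $\mu_k$ and $\mu_{k+1}$. Lemma 1 gives
$$\mathbb E\sum_kd_k\le\eta g(U)\le1.\tag{2}$$
Since $\tau\le\tau_q$, a loss of $O(\tau\eta g(U))$ fits within the error term of the lemma.

*Step 2: exchanges have zero mean effect.* Condition on $\mathcal H_{k-1}$, on $i_k$, and on the unordered pair $\{A_{k-1},B_k\}$. Suppose these data call for an exchange. They determine the two exchanged queries $u,v$.

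The sets $A_{k-1}$ and $B_k$ were independent samples from $\mu_{k-1}$, so their two orders are equally likely. One order replaces $u$ by $v$, and the other replaces $v$ by $u$. While the exchange is in force, they change the expected saving of round $t$ by $g_t(v)-g_t(u)$ and by its negative, respectively.

Reversing every complete pair of requests to $\{u,v\}$ in a block preserves the law of the requests. So the probability that the exchange is in force in round $t$ is the same for both orders. The two effects cancel.

*Step 3: exchanges rarely make a cold insertion.* A cold insertion occurs only if the block has no pair $(u,v)$. Put $r=P(u)+P(v)$. A pair takes $2/r$ rounds on average, and equals $(u,v)$ with probability $P(u)P(v)/r^2\ge p/(2r)$. From any state, the expected wait is therefore at most $1/r+4/p\le5/p$.

By Markov's inequality, each run of $\lceil10/p\rceil$ rounds succeeds with conditional probability at least $1/2$. A block thus fails with probability at most $2\cdot2^{-p\tau/11}$. There are at most $H$ blocks.

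*Step 4: the net saving.* Recommending $A_k$ in every block would save $\mathbb E\sum_k\langle x_k,g^k\rangle$. Holding $A_{k-1}$ through the triples of blocks loses at most $2\tau\,\mathbb E\sum_kd_k$. The first recommendation and the anchor changes cause at most $2N$ cold insertions in expectation, by (2). Audits cost at most $\sum_q\tau_qg(q)/H$. With Steps 2 and 3, the expected net saving is at least $\mathbb E\sum_k\langle x_k,g^k\rangle$ minus the stated error.

It remains to bound the two terms of Lemma 1, summed over blocks.

*Step 5: the linear term.* Put $x_0=x_1$ and $d_0=0$. Among the bits, $x_{k-2}$ depends only on those up to $\xi_{k-3}$, so it is independent of $Z_k$. For $1<k<K$,
$$\mathbb E\langle x_k,\Delta_k-g^k\rangle=\mathbb E\sum_q(x_k-x_{k-2})(q)\,(\theta_k(q)-1)\,g^k(q)\le7\tau\,\mathbb E(d_{k-2}+d_{k-1}).$$
For $k\in\{1,K\}$ the left side is zero. By (2), the total is at most $14\tau\eta g(U)$.

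*Step 6: the quadratic term.* For $q\in X$ and $1<k<K$, the formula for $w_t$ gives $(1-x_{k-1}(q))\Delta_k(q)\le16N\tau$. Lemma 1 gives $1-x_k(q)\le e(1-x_{k-1}(q))$. These terms contribute $O(\eta N^2\tau g(X))$.

In all other cases,
$$\mathbb E\Delta_k(q)^2\le(1/\gamma_q+\tau)\,g^k(q).$$
For $q\notin X$ this is at most $2ng^k(q)$, which contributes $O(\eta Nn\,g(U\setminus X))$. For each end block, its sum over $X$ is at most $H+\tau^2\le2H$, which contributes $O(N)$. ∎

#### B.2 The groups

**Lemma 3.** *After step 1 of Algorithm 2, the following hold in both cases.*

*(i) Partners exist. The union of the core with one member or neighbour from each group lies in $\mathfrak J_\sigma$.*

*(ii) In each group, $L\ge\lambda/2$ on $X$ and $L\le\Lambda$ on $U\setminus X$.*

*(iii) The unions of the core with one member from each group form a family $\mathcal N\subseteq\mathfrak B$. It contains every $A\in\mathfrak B$ with $L(A)\ge\max_{\mathfrak J}L-D$.*

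*Proof. Half-entry case.* Part (iii) is the definition. Since $\Pi_j\le1$, each $F\in\mathfrak J_{1/2}$ has
$$L(F)\le\Phi(L)+n^3(\kappa H+N\ln2+3\ln n)\le\max_{\mathfrak J}L+D.$$
Hence $L(F)\le L(A)+2D$ for all $A\in\mathcal N$. Take $A\in\mathcal N$ and $q\notin A$. The spare half entry gives two facts:
$$q\text{ not large}\ \Rightarrow\ A+q\in\mathfrak J_{1/2}\ \Rightarrow\ L(q)\le2D,\tag{3}$$
$$a\in A\text{ large}\ \Rightarrow\ A-a+q\in\mathfrak J_{1/2}\ \Rightarrow\ L(a)\ge L(q)-2D.\tag{4}$$
For $A,B\in\mathcal N$ we have $L(B\setminus A)\ge L(A\setminus B)-D$. So (3) implies
$$L(A\setminus B)>(2N+1)D\ \Rightarrow\ B\setminus A\text{ contains a large query}.\tag{5}$$

If $\lambda\le\Lambda$ there is nothing more to prove. Otherwise take $q\in U$ with $L(q)=\lambda$, and $B\in\mathcal N$ omitting $q$. We claim that every $A\in\mathcal N$ omits a query of value at least $\lambda-2D$. If $q\notin A$, use $q$. If $q\in A$, then (5) gives a large $b\in B\setminus A$, and (4) applied to $B$ gives $L(b)\ge\lambda-2D$.

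By (4) again, every large member of every $A\in\mathcal N$ has value at least
$$\lambda-4D\ge\lambda/2>(2N+1)D.$$
With (3), this proves (ii). By (5) partners exist, and by (4) both neighbours fit.

*Matroid case.* Brualdi's theorem states that for bases $A,B$ and $i\in A\setminus B$, some $j\in B\setminus A$ makes both $A-i+j$ and $B+i-j$ bases. A union of bases of the successive minors is a basis of $\mathfrak J$. This proves (i). Values within a group differ by at most $ND$, which gives (ii).

The family $\mathcal N$ consists of the bases $A$ such that $A\cap W$ spans $W$ for every prefix $W=U_1\cup\dots\cup U_r$. Suppose this fails for $A$ and $W$, and choose $q\in W$ outside the span of $A\cap W$. The circuit in $A+q$ contains some $a\notin W$. Then $A-a+q$ is a basis of value greater than $L(A)+D$. This proves (iii). ∎

#### B.3 One stage

Let $G$ be the net saving of the stage, and let $Y=\Phi(L+\Delta)-\Phi(L)$. Let $\Pi'_{j+1}$ be the value of $\Pi_{j+1}$ before any restart. Put $\tau_q=0$ for queries in no group, and
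$$\varepsilon=N^2+\frac{N^2}{H}\sum_q\tau_qg(q)+H\sum_{\text{groups with }X\ne\emptyset}2^{-p\tau/11}.$$
This quantity is determined by $L$, whichever kind of stage is then played.

**Lemma 4.** *Property (1) holds for all queries in both kinds of stage, and*
$$\mathbb EG\ge\mathbb E\big[Y+(\Pi'_{j+1}-\Pi_j)/\beta\big]-O(\varepsilon).$$

*Proof.* A plain estimate at rate at least $1/H$ is a sum of $H$ independent terms. Each is at most $H$ and has mean $g_t(q)\le P(q)$. So it satisfies (1).

*Ordinary stages.* Use Lemma 3(iii) and $\ln(1+u)\le Nu^{1/N}$ to get
$$\Phi(L+\Delta)-\Phi_{\mathcal N}(L+\Delta)\le\frac1\eta\ln\big(1+2^Ne^{\eta(\|\Delta\|_1-D)}\big)\le\frac{2N}\eta e^{\eta(\|\Delta\|_1-D)/N}.$$
Convexity and (1) give $\mathbb Ee^{\eta\|\Delta\|_1/N}\le e$. Also $\eta D/N\ge n/16$. So the right side has mean $O(N)$.

Moreover $\Phi(L)\ge\Phi_{\mathcal N}(L)$, and $\Phi_{\mathcal N}(L)$ equals $L(Q_0)$ plus the potentials of the groups. The core has expected net saving at least $g(Q_0)-1-N$. Summing Lemma 2 over the groups gives
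$$\mathbb E[G-Y\mid\text{ordinary}]\ge-O(\varepsilon).$$
This completes the matroid case.

*Stages that recommend $F$.* Put $\bar y=\Phi(L+g)-\Phi(L)$. The Hessian of $\Phi$ is $\eta$ times the covariance of a $0/1$ vector, so its quadratic form is at most $\eta\|\cdot\|_1^2$. In such a stage,
$$\mathbb E\|\Delta-g\|_1^2\le N\sum_q\operatorname{Var}\Delta(q)\le NnH.$$
Hence $Y$ has conditional mean at most $\bar y+Nn$. The conditional mean of $G$ is at least $g(F)-n-N$. Averaging over the kinds of stage,
$$\mathbb E[G-Y]\ge\sum_F\pi_j(F)\big(g(F)-\bar y-3Nn\big)-O(\varepsilon).\tag{6}$$

*The change in $\Pi$.* We have
$$\Pi'_{j+1}=e^{-\kappa}\sum_F\pi_j(F)\,e^{\beta(\Delta(F)-Y)}.$$
Here $|\Delta(F)-Y|\le\|\Delta\|_1$, and $\mathbb EY\ge\bar y$ by Jensen's inequality.

Let $\psi(u)=e^u-1-u$. This function is convex, $\psi(u)\le\psi(|u|)$, and $\psi(su)\le s^2\psi(u)$ for $u\ge0$ and $s\in[0,1]$. Since $N\beta/\eta=16N/n\le1$, property (1) gives
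$$\mathbb E\psi(\beta\|\Delta\|_1)\le\frac1N\sum_q\mathbb E\psi(N\beta\Delta(q))\le\frac{256N}H\sum_q\big(e^{P(q)}-1\big)\le\frac{512N}H.$$
Therefore
$$\mathbb Ee^{\beta(\Delta(F)-Y)}\le1+\beta(g(F)-\bar y)+512N/H.$$
The right side is at least $1/2$, because $\beta\bar y\le1/n$. Multiplying it by $e^{-\kappa}$ thus lowers it by at least $\kappa/4=525N/H$. It follows that
$$\mathbb E(\Pi'_{j+1}-\Pi_j)/\beta\le\sum_F\pi_j(F)\big(g(F)-\bar y-13Nn\big).$$
Comparing with (6) finishes the proof. ∎

#### B.4 Summing over stages

Superscript $(j)$ denotes a quantity of stage $j$. Let $\bar L=\sum_j\Delta^{(j)}$, and let $R$ be the number of restarts. The restarts split time into $R+1$ *epochs*.

For each $A\in\mathfrak B$, telescoping within epochs gives
$$\sum_jY^{(j)}\ge\bar L(A)-(R+1)N/\eta.$$
Initially $\Pi\le\beta$, and each restart takes $\Pi$ from above 1 to at most $\beta$. Hence
$$\sum_j(\Pi'_{j+1}-\Pi_j)/\beta\ge R(n^3-1)-1.$$
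Since $\mathbb E\bar L(A)$ is the expected saving of $A$, Lemma 4 yields
$$\mathrm{Reg}(T)\le1+16NH\,\mathbb E(R+1)-(n^3-1)\mathbb ER+O\Big(\mathbb E\sum_j\varepsilon^{(j)}\Big).\tag{7}$$

In the last expectation we may replace $\tau^{(j)}_qg^{(j)}(q)$ by $\tau^{(j)}_q\Delta^{(j)}(q)$, by unbiasedness. Consider the event
$$\bar L(q)\le16TP(q)+n^3\quad\text{and}\quad\Delta^{(j)}(q)\le n^3\qquad\text{for all }q,j.$$
Iterating (1) gives $\mathbb Ee^{\eta\bar L(q)}\le e^{HP(q)}$. By Markov's inequality, the event fails with probability at most $N(1+eH)e^{-n/16}$. The sum is always bounded by a fixed polynomial in $n$, so failure contributes $O(1)$. We now work on this event.

*The timing terms.* Consider a group with $X\ne\emptyset$, so that $\lambda>\Lambda$. For $q\in X$, Lemma 3(ii) gives $\bar L(q)\ge\lambda/2$, and hence $P(q)\ge\lambda/(64T)$. Also $\tau\ge n\Lambda/(2\lambda)$. Thus
$$p\tau\ge\frac{\Lambda}{128n^3}\ge137\ln n,$$
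and $H2^{-p\tau/11}\le1$.

*The terms containing $\tau_q$.* Lemma 3(ii) and the choice of $\tau$ give
$$\tau_q\le1+\frac{2n\Lambda}{\Lambda+L(q)}.$$
We have $\Delta^{(j)}(q)\le\Lambda$, and $u\le2\ln(1+u)$ on $[0,1]$. So within one epoch,
$$\sum_j\frac{\Delta^{(j)}(q)}{\Lambda+L^{(j)}(q)}\le2\ln\Big(1+\frac{\bar L(q)}\Lambda\Big)=O(\ln n).$$
Also $\|\bar L\|_1=O(T)$. Therefore
$$\frac{N^2}H\sum_{j,q}\tau^{(j)}_q\Delta^{(j)}(q)=O\Big(N^2H+(R+1)\frac{N^3n\Lambda\ln n}H\Big)=O\big((R+1)N^5H\ln^2n\big).$$

Now (7) becomes
$$\mathrm{Reg}(T)\le C_2N^5H\ln^2n\cdot\mathbb E(R+1)-(n^3-1)\,\mathbb ER$$
for an absolute constant $C_2$ that does not depend on $C_1$. Take $C_1\ge2C_2$. Then the coefficient of $\mathbb ER$ is nonpositive, and $\mathrm{Reg}(T)\le C_2N^5\sqrt T\ln^2n$. ∎

### C Proof of Theorem 3

Fix the requests, and put $\operatorname{cost}(F)=\sum_tc_t(q_t)\mathbb I\{q_t\notin F\}$. Let $A^*$ be the best member of $\mathfrak J$. Add its costliest omitted query, if there is one, to obtain $F^*\in\mathfrak J_1$. Then
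$$\operatorname{cost}(F^*)\le(1-1/N)\operatorname{cost}(A^*)\le(1-\delta)^3\operatorname{cost}(A^*).\tag{8}$$

In step 1, each query triggers at most one deletion. So $\mu(\mathcal K)\ge1-\delta$, and each $y(q)$ is either 0 or at least $\epsilon$. Let $y_t$ be the current value of $y(q_t)$, and put $\Gamma=\mathbb E\sum_ty_tc_t(q_t)$.

Weights and phase ends do not depend on the sampled sets. Hence $\Gamma$ is the expected cost of requests outside those sets. The expected cost of marked requests equals the expected number of phase ends, and both equal
$$\gamma\,\mathbb E\sum_tc_t(q_t)\mathbb I\{y_t>0\}\le\gamma\Gamma/\epsilon.$$
Each phase makes at most $N$ cold insertions. So the learner's expected cost is at most
$$\Gamma+(N+1)\gamma\Gamma/\epsilon+N=(1+\delta)\Gamma+N.$$

A phase that ends in round $t$ multiplies the total weight by at most $e^{-\delta(1-\delta)y_t}$. The final log total weight thus has mean at most $N-\gamma\delta(1-\delta)\Gamma$. The final log weight of $F^*$ has mean at least $-\gamma\delta\operatorname{cost}(F^*)/(1-\delta)$. Comparing the two,
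$$\Gamma\le\frac{\operatorname{cost}(F^*)}{(1-\delta)^2}+\frac N{\gamma\delta(1-\delta)}.$$
By (8) and $(1+\delta)(1-\delta)\le1$, the expected cost is at most $\operatorname{cost}(A^*)+O(N/(\gamma\delta))$. The last term is $O(N^6)$. ∎

### D Proof of Theorem 4

We use two lower bounds for randomized two-armed bandit players, with losses $\ell_t(1),\ell_t(2)\in[0,1]$ fixed in advance.

- Some loss sequence forces expected regret $\Omega(\sqrt T)$ (Auer et al., 2002, Theorem 5.1).
- If the first pull and each change of arm cost an additional 1, then for $T\ge6$ some loss sequence forces expected regret at least $T^{2/3}/(100\log_2T)$ (Dekel et al., 2014, Theorems 1 and 2).

**(a)** First we find a set $J$ and distinct $a,b,d\notin J$ such that
$$J+a+b,\ J+d\in\mathfrak J,\qquad J+a+d,\ J+b+d\notin\mathfrak J.$$
Choose a pair $A,B$ violating the matroid axiom with $|A\setminus B|$ least. Since $\mathfrak J$ is closed under subsets, there is some $d\in A\setminus B$. Put $J=A-d$. By minimality, $J$ can be augmented twice from $B$, say by $a$ and $b$. Neither of these augments $A$, as required.

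Put $O_1=\{a,b\}$, $O_2=\{d\}$ and $\rho=p^*/15$. Given bandit losses, define costs in $[0,1]$ by
$$P(q)c_t(q)=\begin{cases}15\rho&q\in J,\\ \rho\,(10+\ell_t(i))/|O_i|&q\in O_i,\\ 0&\text{otherwise.}\end{cases}$$
A cache has *type $i$* if it omits exactly $O_i$ from $J\cup O_1\cup O_2$. Both types are feasible, and type $i$ has expected cost $\rho(10+\ell_t(i))$.

Call every other feasible cache *bad*. A bad cache omits a query of $J$, or omits $d$ together with a query of $O_1$. Its expected cost is therefore at least $15\rho$.

A bandit player simulates the caching policy, drawing the requests itself. With a cache of type $i$, it pulls $I_t=i$. With a bad cache, it pulls $I_t=2$ if $q_t=d$ and $I_t=1$ otherwise. It can then supply the cost of every miss. If $B$ counts the bad rounds, the policy's expected cost is at least
$$\rho\,\mathbb E\Big[10T+\sum_t\ell_t(I_t)+4B\Big].\tag{9}$$

Type 2 cannot directly follow type 1, since that would need two admissions. So each switch from arm 1 to arm 2 is adjacent to a bad round, and the total switching cost is at most $4B+2$. By (9), $\mathrm{Reg}(T)/\rho+2$ is at least the player's regret with switching costs. This proves (a).

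**(b)** Take two bases of the form $J+a$ and $J+d$, and put $O_1=\{a\}$ and $O_2=\{d\}$. The same construction gives (9). Now apply the bound without switching costs.

**(c)** Bandit round $s$ corresponds to a request to query 1 followed by a request to query 2. Draw independent uniform $\chi_s\in\{1,2\}$ in advance. Give the request to $i$ the cost
$$\big(5+2\ell_s(i)\,\mathbb I\{\chi_s=i\}\big)/7.$$
Let $I'_s=2$ if query 1 hits, and $I'_s=1$ otherwise. Query $I'_s$ always misses, and $I'_s$ is independent of $\chi_s$. Call the pair *bad* if both queries miss.

The player pulls $I_s=\chi_s$ on a bad pair and $I_s=I'_s$ otherwise. This is a valid simulation. The first cost requires a bandit loss only when query 1 misses and $\chi_s=1$, and then $I_s=1$ whether or not the pair is bad. The second requires one only when query 2 misses and $\chi_s=2$, and then $I_s=2$.

The pair has expected cost at least
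$$\tfrac17\,\mathbb E\big[5+\ell_s(I'_s)+5\,\mathbb I\{\text{bad}\}\big]\ge\tfrac17\,\mathbb E\big[5+\ell_s(I_s)+4\,\mathbb I\{\text{bad}\}\big].$$
After a good pair with $I_s=1$, the cache does not contain query 1, so $I'_{s+1}=1$. Each switch from arm 1 to arm 2 is thus adjacent to a bad pair.

The fixed cache that omits query $i$ and holds the other has expected cost $(5+\ell_s(i))/7$ per pair. As in (a), the regret against the better of these two caches, averaged over $\chi$, is $\Omega(T^{2/3}/\ln T)$. Some fixed sequence $\chi$ attains at least this average. ∎
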